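# How Much Does Diversity Regularize? A Tight Generalization Bound for Large-Margin Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity is often said to regularize an ensemble. We determine how much it does so for votes of large margin. Consider weighted votes over a class of VC dimension $d$ that have margin at least $1/2$ on $m$ examples, and let $q^*$ be their largest empirical diversity. Provided that some vote has margin at least $3/4$ on the sample, we prove that with probability $1-\delta$ every such vote $f$ has error
$$O\Big(q^*-\mathrm{div}(f)+\frac{d\,\Lambda(mq^*/d)+\ln(1/\delta)}{m}\Big),\qquad \Lambda(r)\asymp\frac{\ln^2 r}{\ln\ln r}\quad(r\to\infty).$$
The bound holds for pairwise diversity and for smooth concave diversity measures of any fixed order. For each of these measures, the order of $\Lambda$ is optimal when $d\ge13$ and $\Lambda(r)\le\ln(m/d)$. In particular, take a pool that contains a perfect classifier and whose members have error at most $(d/m)\ln(m/d)$. Margin alone leaves the worst-case error at this order. Maximizing diversity replaces $\ln(m/d)$ by $(\ln\ln(m/d))^2/\ln\ln\ln(m/d)$, and this is the exact worst-case order for $d\ge 13$ and large $m/d$.

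**Key words:** diversity, ensemble pruning, voting, generalization bounds

## 1 Introduction

A voting ensemble is expected to work well when its members are both accurate and different from one another. Ensemble pruning puts this idea to use: from a pool of trained classifiers, it keeps some that fit a validation set and disagree on it. Whether rewarding disagreement really improves generalization has long been disputed [13].

Li, Yu and Zhou [15] proposed that diversity acts as a regularizer. They supported this with a margin bound that decreases as pairwise diversity grows, and they asked what happens for diversity of higher order. Their bound suggests a clear rule: *among the votes that meet the margin, take the most diverse one*. It does not show that the rule improves the rate of learning. Diversity enters it only through $\ln(m\sqrt{1-\mathrm{div}})$, and a vote with margin $\theta$ on the sample has $1-\mathrm{div}\ge\theta^2$. The term therefore stays between $\ln(\theta m)$ and $\ln m$.

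This paper finds the worst-case rate of that rule at margin $1/2$. There are three results.

- **A bound that is linear in diversity (Theorem 1).** Suppose that some vote has margin $3/4$ on the sample. Then the error of each vote of margin $1/2$ is bounded, up to a constant, by the diversity it leaves unused plus a complexity term. That term has $\Lambda(mq^*/d)$ where margin bounds have $\ln(m/d)$. The bound is empirical and distribution-free.
- **A separation from margins (Corollary 1 and Proposition 1).** Take pools that contain a perfect classifier and whose members have error at most $rd/m$, with $r=\ln(m/d)$. A vote of maximum margin can have error of order $rd/m$. Every most diverse vote has error $O(\Lambda(r)d/m)$, an exponentially smaller factor.
- **A matching lower bound at every order (Theorem 2).** For $d\ge13$ and $\Lambda(r)\le\ln(m/d)$, the order of $\Lambda(r)$ cannot be improved for any measure in our family. So higher-order measures have the same worst-case rate as the pairwise one.

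Section 2 reviews earlier work, and Section 3 proves the upper bound. Section 4 turns it into a pruning method. Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Related Work

Margin bounds for voting go back to Schapire et al. [18]. For VC classes, the recent bounds of Høgsgaard and Larsen [11] and Høgsgaard [10] lead, at constant margin, to error $O((d\ln(m/d)+\ln(1/\delta))/m)$. The logarithm is necessary for bounds that see only margins [1, 6]. Grønlund et al. [6] asked whether other natural parameters explain generalization better. Our results show that diversity is such a parameter for accurate pools.

Several bounds involve diversity. The work of [15] follows an analysis of linear ensembles in [22], and Bian and Chen [2] study diversity through its relation to margins. The C-bound [14] and the tandem bound [16] control the error of a vote by the first two moments of its margin, which then have to be estimated. Koltchinskii and Panchenko [12] obtain better bounds for votes of *small* variance. To our knowledge, none of these shows that maximizing diversity lowers the order of the error below what margins guarantee.

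The logarithm can also be reduced by other means. Hanneke [8] replaces it by a data-dependent quantity that is the same for all consistent classifiers. Votes of classifiers trained on different subsamples reduce it [19] or remove it [7, 17], the latter giving the minimax rate $d/m$. We do not improve on that rate. Our question is what diversity itself achieves on a given pool.

Our proof counts the sets of examples that a convex program would violate if they were deleted. This outline is related to stable compression [4], and Hanneke and Kontorovich [9] use such a count for support vector machines. The last step of our count is Tuza's argument for the set-pair inequality [20]. The new ingredients are the inequality that diversity supplies between two deletion sets and the entropy argument that exploits it.

## 3 Diversity and the Error of Voting

### 3.1 Basics and Diversity Measures

Let $H$ be a class of classifiers $\mathcal X\to\{-1,+1\}$ of VC dimension at most $d$, where $d\ge1$. Let $S=((x_i,y_i))_{i=1}^m$ be drawn i.i.d. from a distribution $\mathcal D$. We make the usual measurability assumptions. A *vote* $f$ is a finite convex combination of members of $H$, and $\mathrm{err}(f)=P[yf(x)\le0]$. Its *profile* $p(x,y)=(1-yf(x))/2$ is the total weight of the members that err on $(x,y)$.

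**Definition 1.** A *diversity function* is a concave $C^2$ function $\psi$ on $[0,1]$ with $\psi(0)=0$, $\psi(t)=\psi(1-t)$ and $\psi'(1/4)>0$. The diversity of $f$ on $S$ is
$$\mathrm{div}(f)=\frac1m\sum_{i=1}^m\psi\Big(\frac{1-f(x_i)}2\Big)=\frac1m\sum_{i=1}^m\psi\big(p(x_i,y_i)\big).$$

The choice $\psi(t)=4t(1-t)$ gives $1-\frac1m\sum_i f(x_i)^2$. For a uniform vote of $n$ classifiers, this is $1-1/n$ times the pairwise measure of [15]. The choice $\psi(t)=1-t^s-(1-t)^s$, with $s\ge2$, gives a measure of order $s$: the probability that $s$ randomly drawn members are not unanimous. Always $0\le\psi(t)\le\psi'(0)t$.

**Definition 2.** A vote is *admissible* if its margin $y_if(x_i)$ is at least $1/2$ throughout $S$, that is, if $p\le1/4$ on $S$. The sample is *regular* if some vote has margin at least $3/4$ throughout $S$, that is, $p\le1/8$ on $S$. We write $q^*$ for the largest diversity of an admissible vote. A vote is *most diverse* if it is admissible and attains $q^*$.

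The maximum is attained because the profiles on a finite sample form a polytope. For $r\ge0$, put
$$\Lambda(r)=\frac{\ln^2(16+r)}{\ln\ln(16+r)}.$$
This function is increasing, is at least $1$, and is $o(r)$. For each fixed $c>0$, we have $\Lambda(c(r+r'))=O(\Lambda(r)+\Lambda(r'))$.

### 3.2 Theoretical Results

We begin with a combinatorial lemma. For a vector $w$, write $w(Q)=\sum_{i\in Q}w_i$. Scalars are subtracted from vectors coordinatewise.

**Lemma 1.** *Let $\mathcal W$ be a nonempty family of $k$-subsets of a finite set $I$, of VC dimension at most $D\ge1$, and let $n\ge k$. Suppose that each $W\in\mathcal W$ has vectors $u^W\in[0,1]^I$ and $w^W\in[0,\infty)^I$ such that:*

*(a) $u^W_i\le1/4$ for $i\notin W$, and $w^W$ is supported on $\{i\notin W:u_i^W=1/4\}$;*

*(b) $\|u^W\|_1\le n$ and $\|w^W\|_1\le n$;*

*(c) for all $W,W'\in\mathcal W$,*
$$|W\triangle W'|\le\langle w^W,u^{W'}-\tfrac14\rangle+\langle w^{W'},u^W-\tfrac14\rangle.$$

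*Then $\ln|\mathcal W|\le k+C_0D\Lambda(n/D)$, where $C_0$ is an absolute constant.*

*Proof.* Put $\ell=\ln(16+n/D)$, $s=16\lceil\sqrt\ell\,\rceil$ and $J=\lceil2\ell/\ln\ell\rceil$. Note that $ne^{-\ell}\le D$. Draw $W$ uniformly from $\mathcal W$, and write $u=u^W$ and $w=w^W$. We bound the entropy $\mathrm{Ent}(W)=\ln|\mathcal W|$ by revealing $W$ gradually.

*Queries.* A query chooses a set $Q\subseteq I$ from the earlier answers and reveals $W\cap Q$. Suppose that $|Q|\le b$ always. By Sauer's lemma, for every $z\ge1$ there are at most $\sum_{j\le D}\binom bj\le z^D(1+1/z)^b$ possible answers. So the conditional entropy of the answer is at most
$$D\ln z+b/z.\tag{1}$$

At any stage, let $\mathcal F$ denote the answers so far and $R$ the union of the queried sets. Define
$$\nu_i=P(i\in W\mid\mathcal F),\qquad \bar u=\mathbb E[u\mid\mathcal F],\qquad\bar w=\mathbb E[w\mid\mathcal F],$$
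and the two numbers
$$M=\mathbb E\,w(I\setminus R),\qquad X=\mathbb E\sum_i\bar w_i\nu_i.$$
If $i\in R$, we know whether $i\in W$, so $\bar w_i\nu_i=0$ by (a). Hence $X\le M$. Initially $M\le n$, and queries never increase $M$.

Let $Q^*=\{i:\bar u_i\ge1/8\}$, so that $|Q^*|\le8n$. We have $\bar u_i-1/4\le\nu_i$ for all $i$, and $\bar u_i-1/4\le-1/8$ outside $Q^*$. Let $W'$ be a conditionally independent copy of $W$ given $\mathcal F$. Taking expectations in (c) gives $\mathbb E|W\triangle W'|\le2\,\mathbb E\langle\bar w,\bar u-\frac14\rangle$. Therefore
$$\tfrac12\,\mathbb E|W\triangle W'|+\tfrac18\,\mathbb E\,w(I\setminus Q^*)\le X.\tag{2}$$

*One phase.* Let $M_0$ be the value of $M$ at the start of the phase. As long as $X>2M_0/s$, make the *small query* $Q=\{i:\nu_i\ge1/s\}$, which has size at most $ks$. Splitting the sum that defines $X$ gives
$$X\le M_0/s+\mathbb E\,w(Q\setminus R).$$
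The last term is exactly the amount by which the query lowers $M$. Each small query thus lowers $M$ by more than $M_0/s$, so there are at most $s$ of them.

Once $X\le2M_0/s$, end the phase with the *large query* $Q^*$. By (2), the new value of $M$ is at most $16M_0/s\le M_0/\sqrt\ell$.

*All phases.* After $J$ phases, $M\le ne^{-\ell}\le D$. Apply (1) with $z=Js^2$ to the small queries and with $z=e^\ell$ to the large ones. The entropy of all the answers is at most
$$k+JsD\ln(Js^2)+JD(\ell+8)=k+O(D\ell^2/\ln\ell).\tag{3}$$
At this final stage, (2) and $|W|=|W'|$ give $\mathbb E|W\setminus W'|=\mathbb E|W'\setminus W|\le D$.

*The remaining entropy.* Put $Z=W\cap W'$ and $\gamma=e^{-\ell}$. Conditional independence gives
$$\mathrm{Ent}(W\mid\mathcal F)=\mathrm{Ent}(W\mid\mathcal F,W')\le\mathrm{Ent}(Z\mid W')+\mathrm{Ent}(W\mid Z).$$
We use Gibbs' inequality: $\mathrm{Ent}(A\mid B)\le\mathbb E\ln(1/\pi(A\mid B))$ whenever $\pi\ge0$ and $\sum_a\pi(a\mid b)\le1$ for all $b$.

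For the first term, take $\pi(Z\mid W')=\gamma^{|W'\setminus Z|}(1-\gamma)^{|Z|}$. Since $-\ln(1-\gamma)\le2\gamma$ and $k\le n$, we get $\mathrm{Ent}(Z\mid W')\le D\ell+2D$.

For the second term, let $B_W$ be the support of $w^W$. By (a) and (b), $|B_W|\le4n$. Fix $Z$, and form a random set $Y\supseteq Z$ by adding each other index independently with probability $\gamma$. For $W\in\mathcal W$ with $W\supseteq Z$, the event $\{W\subseteq Y,\ B_W\cap Y=\emptyset\}$ has probability
$$\pi(W\mid Z)=\gamma^{|W\setminus Z|}(1-\gamma)^{|B_W|}.$$
These events are disjoint. Indeed, if those of $W_1$ and $W_2$ both occur, then $B_{W_1}\cap W_2=B_{W_2}\cap W_1=\emptyset$. The right side of (c) is then nonpositive by (a), so $W_1=W_2$. Gibbs' inequality now gives $\mathrm{Ent}(W\mid Z)\le D\ell+8D$. Adding both terms to (3) proves the lemma. ∎

Next we show that maximizing diversity produces families of this kind. Rescaling $\psi$ affects only the constant in Theorem 1, so for the rest of this subsection we assume $\psi'(1/4)=2$.

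Let $I$ index finitely many labeled examples, and let $K\subseteq[0,1]^I$ be the polytope of profiles on them. For $A\subseteq I$, define
$$\Psi_A(p)=\sum_{i\in A}\psi(p_i),\qquad K_A=\{p\in K:p_i\le\tfrac14\text{ for }i\in A\},\qquad V(A)=\max_{K_A}\Psi_A.$$
Thus $V(S)=mq^*$. Given a constant $C_1$, call $W\subseteq I$ *critical in $I$* if, with $A=I\setminus W$,

1. $A$ is regular;
2. $|W|\ge C_1d\,\Lambda(V(A)/d)$;
3. some maximizer $u$ of $\Psi_A(p)+\sum_{i\in W}p_i$ over $K_A$ has $u_i\ge3/8$ for all $i\in W$.

**Lemma 2.** *If $C_1$ is a sufficiently large absolute constant, then for every $I$ and $k$ there are at most $e^{2k}$ critical sets of size $k$ in $I$.*

*Proof.* Let $\mathcal W$ be the family of these sets, and assume that it is nonempty. For $W\in\mathcal W$, fix a maximizer $u=u^W$ as in condition 3.

Regularity gives $p^\circ\in K$ with $p^\circ\le1/8$ on $A$, so Slater's condition holds. Hence there is a multiplier $\lambda\ge0$, supported on $\{i\in A:u_i=1/4\}$, such that $u$ maximizes
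$$\Psi_A(p)+\sum_{i\in W}p_i-\langle\lambda,p-\tfrac14\rangle$$
over all of $K$. Set $w^W=8\lambda$. Then (a) holds.

Comparing the values at $u$ and $p^\circ$ gives $\|\lambda\|_1/8\le V(A)+k$. Since $\psi(t)\ge2t$ on $[0,1/4]$, we also have $\|u\|_1\le V(A)/2+k$. So (b) holds with $n=64(V+k)$, where $V=\max_{W\in\mathcal W}V(I\setminus W)$.

For (c), let $g_i=\psi'(u_i)$ for $i\notin W$ and $g_i=1$ for $i\in W$. Use primes for the objects that belong to another set $W'\in\mathcal W$. First-order optimality and complementary slackness give $\langle g,u'-u\rangle\le\langle\lambda,u'-\frac14\rangle$. Adding the symmetric inequality, we obtain
$$\sum_i(g_i-g_i')(u_i'-u_i)\le\langle\lambda,u'-\tfrac14\rangle+\langle\lambda',u-\tfrac14\rangle.$$
The summand is zero on $W\cap W'$. It is nonnegative outside $W\cup W'$, by concavity. On $W'\setminus W$ we have $g_i\ge2$, $g_i'=1$ and $u_i'-u_i\ge1/8$, so the summand is at least $1/8$. The same holds on $W\setminus W'$. This proves (c).

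It remains to bound the VC dimension of $\mathcal W$. The error vectors of $H$ form a class of VC dimension at most $d$, and $K$ is its convex hull. By Dudley's entropy bound [5], on any $b$ indices we have $\mathbb E\sup_{p\in K}\sum_i\sigma_ip_i\le c_0\sqrt{db}$, where the $\sigma_i$ are independent random signs and $c_0\ge1$ is absolute. If $\mathcal W$ shatters these indices, then for every $\sigma$ some $u^W$ satisfies $\sum_i\sigma_i(u^W_i-5/16)\ge b/16$. Hence $b\le256c_0^2d$.

Lemma 1 now gives, with an absolute constant $C_2$,
$$\ln|\mathcal W|\le k+C_2d\big(\Lambda(V/d)+\Lambda(k/d)\big).$$
Condition 2 gives $d\Lambda(V/d)\le k/C_1$ and $k/d\ge C_1$. As $\Lambda(r)=o(r)$, the right side is at most $2k$ when $C_1$ is large. ∎

**Theorem 1.** *For every diversity function $\psi$ there is a constant $C$ with the following property. For all $H$, $\mathcal D$, $m$ and $\delta\in(0,1)$, with probability at least $1-\delta$, if $S$ is regular then every admissible vote $f$ satisfies*
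$$\mathrm{err}(f)\le P\big[yf(x)\le\tfrac18\big]\le C\left(q^*-\mathrm{div}(f)+\frac{d\,\Lambda(mq^*/d)+\ln(1/\delta)}{m}\right).$$

*Proof.* Take $C_1\ge2$ from Lemma 2, and let $C=1344\,C_1$. The claim is trivial for $m<42$. Otherwise, draw an independent ghost sample $G$ of size $m'=\lfloor m/21\rfloor\ge m/42$.

Suppose that $S$ is regular and that an admissible vote with profile $p$ violates the bound. Put
$$\Gamma=V(S)-\Psi_S(p)\ge0,\qquad B=d\Lambda(V(S)/d)+\ln(1/\delta).$$
The event $yf(x)\le1/8$ is the event $p\ge7/16$. So the number of ghost examples with $p_i\ge7/16$ is binomial with mean at least $C(\Gamma+B)/42\ge8$. By Chebyshev's inequality, it is at least $C(\Gamma+B)/84$ with probability at least $1/2$ over $G$. Assume that this happens.

For profiles $v$ on $S\cup G$, define
$$F(v)=\Psi_S(v)+\sum_{i\in G}(v_i-\tfrac38)_+.$$
Then $F(p)\ge V(S)-\Gamma+C_1(\Gamma+B)\ge V(S)+C_1B$. Let $u$ maximize $F$ over $K_S$, and let $W=\{i\in G:u_i>3/8\}$. Since $F(u)\le V(S)+|W|$, we have $|W|\ge C_1B$.

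Moreover, $F(v)\ge\Psi_S(v)+\sum_{i\in W}(v_i-3/8)$ for all $v$, with equality at $u$. Hence $u$ also maximizes $\Psi_S(v)+\sum_{i\in W}v_i$ over $K_S$. Thus $W$ is critical in $S\cup W$, and $|W|\ge C_1(1+\ln(1/\delta))$.

We now show that such a set $W$ is unlikely to exist. By exchangeability, we may fix the $m+m'$ examples and choose the indices of $S$ uniformly among the $m$-subsets. The pair $(S\cup W,W)$ determines $S$. By Lemma 2, the probability that a suitable $W$ of size $k$ exists is therefore at most
$$e^{2k}\binom{m+m'}{m+k}\Big/\binom{m+m'}{m}\le e^{2k}(m'/m)^k\le e^{-k}.$$
The sum over $k\ge C_1(1+\ln(1/\delta))$ is at most $\delta/2$. Hence the probability that $S$ admits a violation is at most $\delta$. ∎

### 3.3 Remarks and Discussions

Selection on a sample can favor classifiers whose errors happen to fall outside it. At large margin, a diversity term pushes the other way, because it rewards minority errors that the sample does see. Condition (c) expresses this effect. Two deletion sets can differ only to the extent that the margin multipliers pay for the difference.

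Theorem 1 makes $\mathrm{div}(f)$ meaningful relative to $q^*$, the diversity available in the pool. The quantity $q^*$ is small when the members are accurate. For most diverse votes, the theorem improves on the margin bound when
$$\ln(16+mq^*/d)=o\Big(\sqrt{\ln(m/d)\ln\ln(m/d)}\Big).$$
It gives no improvement when $q^*$ is constant, as can happen with weak members.

## 4 Pruning by Maximum Diversity

Theorem 1 suggests the following method, which has no parameter trading accuracy against diversity.

> **Algorithm 1**
>
> **Input:** a pool $H$, a validation set $S$, an ensemble size $s\ge2$.
>
> 1. Find weights on $H$ that maximize $\mathrm{div}(f)$ subject to $y_if(x_i)\ge1/2$ for all $i$.
> 2. Draw $s$ members independently according to these weights.
> 3. Return their unweighted majority vote.

Step 1 is a convex program. For a finite pool and pairwise diversity it is a quadratic program. Ties may be broken arbitrarily.

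**Corollary 1.** *Let $m\ge3d$ and $r\ge\ln(m/d)$. Suppose that $H$ contains a classifier of error zero and that all its members have error at most $rd/m$. With probability at least $1-\delta$, every most diverse vote has error*
$$O\Big(\frac{d\Lambda(r)+\ln(1/\delta)}{m}\Big).$$
*With a suitable $s=O(\ln(2+r))$, the same bound holds for the error of Algorithm 1, averaged over Step 2. The constants depend only on $\psi$.*

*Proof.* The sample is almost surely regular. By the relative VC inequality [21], with probability $1-\delta/2$ every member makes $O(rd+d\ln(m/d)+\ln(2/\delta))$ errors on $S$. Since $\psi(t)\le\psi'(0)t$, this gives $mq^*/d=O(r+\ln(2/\delta)/d)$. The first claim follows from Theorem 1 and the properties of $\Lambda$.

At an example with $p<7/16$, at least half of the $s$ drawn members err with probability at most
$$(4p(1-p))^{s/2}\le4p\,(63/64)^{s/2-1}.$$
Since $\mathbb Ep\le rd/m$, these examples contribute at most $d/m$ to the error for some $s=O(\ln(2+r))$. Theorem 1 bounds the probability of the other examples. ∎

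The corollary applies to any realizable learning problem with VC dimension $d$. Let the pool consist of all classifiers consistent with an independent training sample of size $m$. With probability $1-\delta$, they all have error $O((d\ln(m/d)+\ln(1/\delta))/m)$ [3]. At constant confidence and for large $m/d$, Algorithm 1 then returns $O(\ln\ln(m/d))$ classifiers whose vote has expected error
$$O\left(\frac dm\cdot\frac{(\ln\ln(m/d))^2}{\ln\ln\ln(m/d)}\right).$$

## 5 Worst-Case Studies

We now construct pools on which the terms of Theorem 1 are necessary.

### 5.1 Settings

All labels are $+1$, so we identify a classifier with its error set. We first describe one *component*. Each of its points has a *mass* $\mu$ and is sampled a Poisson$(\mu)$ number of times, independently of the other points.

Let $L$ be an integer that is sufficiently large in terms of $\psi$. Put
$$n=\lfloor L/\ln L\rfloor,\qquad Z=L^{21},\qquad\beta_t=Z^{4n-t}\ \ (0\le t\le n),\qquad B=2\beta_0,\qquad\Delta=B^{2/3}.$$
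Then $e^{20L}\le Z^n\le e^{21L}$.

**Blocks.** A block consists of $L^3$ complete binary trees with $L$ levels each. Every node $v$ carries a point $z_v$ of mass $\ln2$ and six points $x_{v,1},\dots,x_{v,6}$ of mass $L^2$. Every leaf has a *score* in $\{1,\dots,L^{14}\}$, to be chosen below. A block has at most $3^L$ leaves and mass at most $3^L$.

Start from one block and attach a new block to each leaf, until there are $n$ generations. A *route* $\pi$ follows a root-to-leaf path in the first block, then one in the block attached to that leaf, and so on. It visits $n$ blocks and $nL$ nodes. If its leaves have scores $a_1(\pi),\dots,a_n(\pi)$, define
$$b(\pi)=\beta_0+\sum_{t=1}^n\beta_ta_t(\pi)\le B.$$

**Lanes.** There are also $B$ disjoint lanes, each an ordered list of $B$ points of mass $1$.

**Classifiers.** The pool contains the perfect classifier $\emptyset$, for which we set $b=0$ and all $a_t=0$. For each route $\pi$, color $c\in\{1,2,3,4\}$ and lane $j$, it also contains the classifier that errs exactly on the following points:

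- the first $b(\pi)$ points of lane $j$;
- $z_v$ and $x_{v,c}$, for each node $v$ on $\pi$;
- the $c$-th of the four sets $\{x_{v,1},x_{v,2}\}$, $\{x_{v,3},x_{v,4}\}$, $\{x_{v,5},x_{v,6}\}$, $\{z_v\}$, for each other node $v$ of the $n$ blocks that $\pi$ visits.

Each error set has mass at most $B+n3^L\le2B$. The total mass and the number of classifiers are both at most $e^{2Ln}$.

For a fixed color, an error set is a fixed Boolean combination of three varying sets: the points in the visited blocks, the points on the route, and a lane prefix. Each of these ranges over a family of VC dimension at most $1$, since two points are either never covered together, or covering one forces covering the other. So the pool has at most $4\cdot15^3+1<2^{14}$ traces on any 14 points. Its VC dimension is therefore at most 13.

### 5.2 Results

**Lemma 3.** *The scores can be chosen so that, with probability tending to $1$ as $L\to\infty$, every most diverse vote misclassifies points of total mass at least $nL\ln2$.*

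*Proof.* Rescale $\psi$ so that $\psi'(0)=1$. Then $t-\kappa t^2\le\psi(t)\le t$ for a constant $\kappa$. Let $\Psi$ be the sum of $\psi(p)$ over the sample, counted with multiplicity.

*A typical sample.* Call a node $v$ *open* if $z_v$ is not sampled, which has probability $1/2$. Call it *reachable* if it and all its ancestors in its own tree are open. For now, choose the scores independently and uniformly. A given block has each of the following properties with probability $1-O(L^{-2})$.

1. All its points $x_{v,i}$ are sampled. This follows from a union bound.
2. It has at most $L^6$ reachable nodes. Their expected number is $L^4/2$.
3. It has a reachable leaf. In one tree, the number of reachable leaves has mean $1/2$ and second moment $(L+1)/4$. So it is positive with probability at least $1/(L+1)$, and there are $L^3$ independent trees.
4. Its reachable leaves have distinct scores. Given property 2, there are at most $L^{12}$ pairs to check.

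Build a route $\pi^*$ by choosing the reachable leaf of largest score in each successive block. Each new block is independent of the earlier ones. So all $n$ visited blocks have properties 1–4 with probability $1-O(1/L)$. By averaging, fix scores for which this remains true.

Poisson tail bounds and union bounds give two further properties with probability $1-o(1)$. First, every lane prefix of length $b$ receives between $b-\Delta$ and $b+\Delta$ examples. Second, every block receives at most $4^L\le\Delta/n$ examples. Assume all these properties, and write $b^*=b(\pi^*)$.

*A competitor.* Consider the uniform vote of the $4B$ classifiers with route $\pi^*$. Its profile exceeds $1/4$ only at the points $z_v$ on $\pi^*$, and these are not sampled. So the vote is admissible. The lanes alone give it
$$\Psi\ge B(b^*-\Delta)\psi(1/B)\ge b^*-2\Delta.$$

Now take any most diverse vote, and let $\mathbb E$ denote averaging over its weights. Its value of $\Psi$ is at most the average number of sample errors of its members, which is at most $\mathbb Eb+2\Delta$. Hence
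$$b^*-\mathbb Eb\le4\Delta.\tag{4}$$

*Weight that leaves the route.* For $1\le t\le n$, let $e_t$ be the weight of the classifiers that do not visit the $t$-th block of $\pi^*$. Let $e_{n+1}$ be the weight of those that do not have route $\pi^*$. Let $\eta_t$ be the weight of those that visit the $t$-th block of $\pi^*$ and choose a reachable leaf other than that of $\pi^*$. Finally, let $\eta_0=e_1$ be the weight of the perfect classifier.

Call a node of the $t$-th block a *barrier* if it is not open but all its proper ancestors in its tree are open. There are at most $L^3+2L^6\le3L^6$ barriers. Every path to an unreachable leaf contains one.

All seven points of a barrier $v$ are sampled, so admissibility gives
$$2p(z_v)+\sum_{i=1}^6p(x_{v,i})\le2.$$
Per unit of weight, a classifier that visits the block contributes $3$ to the left side if it passes through $v$, and $2$ otherwise. The visiting classifiers have total weight $1-e_t$. So the weight passing through $v$ is at most $2e_t$. With $\Gamma=7L^6$, it follows that
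$$e_{t+1}\le\Gamma e_t+\eta_t,\qquad\text{and hence}\qquad e_{t+1}\le\sum_{j=0}^t\Gamma^{t-j}\eta_j.\tag{5}$$

Compare the $t$-th score of a classifier with $a_t(\pi^*)$. It is the same if the classifier follows $\pi^*$ through block $t$. It is smaller by at least $1$ for the classifiers counted in $\eta_t$. The remaining classifiers have weight $e_{t+1}-\eta_t\le\Gamma e_t$, and their scores are larger by at most $L^{14}$. Using (5), we get
$$
\begin{aligned}
b^*-\mathbb Eb&\ge\sum_{t=0}^n\beta_t\eta_t-L^{14}\sum_{t=1}^n\beta_t\Gamma e_t\\
&\ge\sum_{j=0}^n\beta_j\eta_j\Big(1-L^{14}\sum_{i\ge1}(\Gamma/Z)^i\Big)
\ge\frac12\sum_{j=0}^n\beta_j\eta_j\ge\frac12\beta_ne_{n+1}.
\end{aligned}
$$
Here we used $\Gamma/Z=7L^{-15}$ and $\beta_j\ge\beta_n\Gamma^{n-j}$.

By (4), $e_{n+1}\le8\Delta/\beta_n=O(Z^{-n/3})$, which is at most $1/4$ for large $L$. Thus $p(z_v)\ge3/4$ at all $nL$ nodes of $\pi^*$, and the vote misclassifies all these points. ∎

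**Theorem 2.** *For every diversity function $\psi$ there are constants $c,r_0>0$ with the following property. Let $d\ge13$, $r\ge r_0$ and $\ln(m/d)\ge\Lambda(r)$. Then there are a finite pool of VC dimension at most $d$ and a distribution such that:*

*(i) one member has error zero, and all members have error at most $rd/m$;*

*(ii) with probability at least $1/2$, we have $q^*\le rd/m$, and every most diverse vote has error at least $c\,d\Lambda(r)/m$.*

*Proof.* Let $L=\lfloor(\ln r)/87\rfloor$, so that $B\le2r^{84/87}$ and $nL=\Theta(\Lambda(r))$. Let $\mu$ be the total mass of a component. Then $\mu^3\le e^{6Ln}\le e^{\Lambda(r)}\le m/d$.

Take $d'=\lfloor d/13\rfloor$ disjoint copies of the component. Give each point probability equal to its mass divided by $m$. Put the remaining probability on one point where all classifiers are correct. A member of the pool makes an arbitrary choice of classifier in each copy. The VC dimension is at most $13d'\le d$, and (i) holds because $2B\le r$.

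The polytope of profiles is a product over the copies, and both the objective and the constraints separate. So a most diverse vote is most diverse within each copy.

By Le Cam's inequality, the sample counts in one copy are within total variation distance $\mu^2/m\le1/\mu$ of the Poisson model. The conclusion of Lemma 3 therefore holds in each copy with probability at least $9/10$. By Markov's inequality, it holds in at least half of the copies with probability at least $4/5$. The error is then at least $d'nL\ln2/(2m)\ge c\,d\Lambda(r)/m$.

Finally, let $N_h$ be the number of sample errors of a classifier $h$ of one copy. Its mean is at most $2B$, so $\mathbb Ee^{N_h}\le e^{4B}$. Hence $\mathbb E\max_hN_h\le4B+2Ln\le5B$. Markov's inequality gives $mq^*\le50\psi'(0)Bd\le rd$ with probability at least $9/10$. Both events hold together with probability at least $7/10$. ∎

The last result shows that margin alone does not give this rate. Its construction is the standard one for consistent classifiers (compare [1]).

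**Proposition 1.** *For every diversity function $\psi$ there are constants $c,r_0>0$ with the following property. If $d\ge1$ and $r_0\le r\le\ln(m/d)$, there are a finite pool of VC dimension at most $d$ and a distribution satisfying (i) above such that, with probability at least $1/2$, we have $q^*\le rd/m$ and some member has margin $1$ on $S$ and error at least $c\,rd/m$.*

*Proof.* Put $t=r/(40(1+\psi'(0)))$. Let a component have $\lceil3e^t\rceil$ points of mass $t$, and let its classifiers be those that err on at most one point. Its total mass $\mu$ satisfies $\mu^3\le m/d$. Combine $d$ copies as in the previous proof.

In the Poisson model, a copy has an unsampled point with probability at least $1-e^{-3}$. As before, at least half of the copies have one with probability at least $4/5$. Choosing these points gives a member with no sample errors and error at least $dt/(2m)$.

In each copy, $\mathbb E\max_hN_h\le2t+\ln(\lceil3e^t\rceil+1)\le4t$. So $mq^*\le40\psi'(0)td\le rd$ with probability at least $9/10$. ∎

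The member in Proposition 1 has diversity zero and error at least $cq^*$. Since $\Lambda(r)=o(r)$, the term $q^*-\mathrm{div}(f)$ cannot be dropped from Theorem 1.

Taking $r=\ln(m/d)$ gives the comparison below. It is over pools satisfying (i), with $d\ge13$, large $m/d$ and a constant failure probability below $1/2$. The upper bound in the first row is $\mathrm{err}(f)\le2\,\mathbb Ep\le2rd/m$.

| Selection rule | Worst-case error |
|---|---|
| An arbitrary vote of maximum margin | $\Theta\big(\frac dm\ln\frac md\big)$ |
| A most diverse vote, for any fixed $\psi$ | $\Theta\Big(\frac dm\cdot\frac{(\ln\ln(m/d))^2}{\ln\ln\ln(m/d)}\Big)$ |

## 6 Conclusion and Future Work

For accurate pools and large margins, diversity is a regularizer in a quantitative sense. On regular samples, the error of an admissible vote is controlled by how far its diversity falls short of the maximum. Reaching the maximum removes most of the logarithmic factor in margin bounds. The factor that remains has the same order for every diversity function in Definition 1.

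Three questions remain open. First, the pools in Theorem 2 are worst-case pools. We do not know whether Algorithm 1 attains the minimax rate $d/m$ when the pool consists of all classifiers consistent with an independent sample. Second, Theorem 1 applies to the output of a greedy method such as DREP [15] whenever that output is admissible and the sample is regular, but we have not bounded its shortfall $q^*-\mathrm{div}(f)$. Third, information-theoretic measures of diversity [23] are not of the form in Definition 1 and may behave differently.

## References

1. P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66, 2007.
2. Y. Bian and H. Chen. When does diversity help generalization in classification ensembles? arXiv:1910.13631.
3. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.
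4. O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.
5. R. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6, 1978.
6. A. Grønlund, L. Kamma, K. G. Larsen, A. Mathiasen, and J. Nelson. Margin-based generalization lower bounds for boosted classifiers. In *NeurIPS*, 2019.
7. S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 17, 2016.
8. S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 17, 2016.
9. S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.
10. M. M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838.
11. M. M. Høgsgaard and K. G. Larsen. Improved margin generalization bounds for voting classifiers. arXiv:2502.16462.
12. V. Koltchinskii and D. Panchenko. Complexities of convex combinations and bounding the generalization error in classification. *Annals of Statistics*, 33, 2005.
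13. L. Kuncheva and C. Whitaker. Measures of diversity in classifier ensembles and their relationship with the ensemble accuracy. *Machine Learning*, 51, 2003.
14. A. Lacasse, F. Laviolette, M. Marchand, P. Germain, and N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. In *NIPS*, 2006.
15. N. Li, Y. Yu, and Z.-H. Zhou. Diversity regularized ensemble pruning. In *ECML PKDD*, 2012.
16. A. Masegosa, S. Lorenzen, C. Igel, and Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. In *NeurIPS*, 2020.
17. D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614.
18. R. Schapire, Y. Freund, P. Bartlett, and W. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26, 1998.
19. H. U. Simon. An almost optimal PAC algorithm. In *COLT*, 2015.
20. Z. Tuza. Inequalities for two set systems with prescribed intersections. *Graphs and Combinatorics*, 3, 1987.
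21. V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
22. Y. Yu, Y.-F. Li, and Z.-H. Zhou. Diversity regularized machine. In *IJCAI*, 2011.
23. Z.-H. Zhou and N. Li. Multi-information ensemble diversity. In *Multiple Classifier Systems*, 2010.
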